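# No Algorithm Computes the Rate Region of Broadcast Channel Synthesis from Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input terminal synthesises a two-user broadcast channel by sending a common message to two output terminals, with each of which it shares an independent random key. We ask whether the trade-off between the message rate and the key rates can be computed from the target distribution. If one key is unlimited, it can: we give a single-letter region with cardinality bounds. If both keys are limited, it cannot. No algorithm that accepts rational targets on arbitrary finite alphabets finds the least message rate to within any fixed number of bits, even for channels without input. Hence the region has no single-letter or finite-letter description with computable cardinality bounds. The proof is a reduction from the subgroup tests used to refute the Aldous–Lyons conjecture.

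## I. Introduction

### A. Motivation and Related Works

Cuff [3] found the exact trade-off between communication and randomness for synthesising a broadcast channel when all terminals see the same randomness. Managoli and Prabhakaran [1] replaced this resource by two independent keys, each shared by the input terminal and one output terminal. They gave an inner bound on the rate region and a lower bound on the message rate. The case without input was studied earlier by Kurri, Prabhakaran and Sarwate [2], who solved it for unlimited keys, for zero key rates, and for identical outputs.

These results suggest that only a better code or a better converse is missing. We ask a prior question: *can the amount of shared randomness that is needed be computed at all?* We show that it can when only one key is limited, and that it cannot in general when both are. The negative result concerns algorithms that take the target as input, and it uses alphabets of unbounded size.

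Undecidability is known for other communication problems. Li [4] proved it for network coding. Wydaeghe [5] derived the uncomputability of Gaussian network capacity from $\mathrm{MIP}^*=\mathrm{RE}$, and also surveys recent results for discrete relay and interference channels. Leditzky et al. [6] embedded nonlocal games in multiple access channels. Our hard instances have no source to compress and no channel noise. They consist of one noiseless broadcast and two uniform keys, used to sample an i.i.d. pair.

Our source of hardness is a theorem of Bowen, Chapman, Lubotzky and Vidick [7], [8]. We also use several older ideas:

- Sharing hidden objects between positions, as in the parallel repetition counterexample of Feige and Verbitsky [9].
- The incident line–point pair, which Muchnik [10] used to separate common from mutual information.
- Conditionally independent copies, as in Zhang and Yeung [11].
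- Linearity testing and self-correction [12], [13], applied as in the long code test [14].

### B. Notation

- $[n]=\{1,\dots,n\}$, and logarithms are to base 2.
- $\mathbb F_m$ is the field with $m$ elements. We identify $\mathbb F_{2^d}$ with $\{0,1\}^d$.
- $\triangle$ denotes symmetric difference.
- Symbols introduced in an appendix are local to it.

## II. Problem Statement

Fix a p.m.f. $q=q_Xq_{YZ|X}$ on finite alphabets. Terminal $P_1$ sees $X^n$, i.i.d. according to $q_X$, and uniform keys $\Theta_1,\Theta_2$ of $nR_1$ and $nR_2$ bits. These three variables are independent. It broadcasts a message $M$ of $nR$ bits. Terminal $P_2$ produces $Y^n$ from $(M,\Theta_1)$, and $P_3$ produces $Z^n$ from $(M,\Theta_2)$. Private randomness is free.

A triple $\mathbf R=(R,R_1,R_2)$ is *achievable* if the total variation distance between the law of $(X^n,Y^n,Z^n)$ and $q^{\otimes n}$ can be made to vanish as $n\to\infty$. The closure of the achievable set is $\mathcal R(q)$. We write
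$$R^*(q,R_1,R_2)=\min\{R:(R,R_1,R_2)\in\mathcal R(q)\}.$$

We use the following inner bound. Here and below, $O=(X,Y,Z)$.

**Theorem 1** ([1, Theorem 1]; [2, Theorem 1] for $|\mathcal X|=1$). *Let $q_Xp_{UVW|X}p_{Y|UV}p_{Z|UW}$ have marginal $q$, and put $\Delta=I(V;W|U)$. A nonnegative triple lies in $\mathcal R(q)$ if*
$$
\begin{aligned}
R&\ge \Delta+I(U,V,W;X),\\
2R&\ge \Delta+I(U,V,W;X)+I(U;O),\\
R+R_1&\ge I(U,V;O),\\
R+R_2&\ge I(U,W;O),\\
R+R_1+R_2&\ge \Delta+I(U,V,W;O),\\
2R+R_1+R_2&\ge \Delta+I(U,V,W;O)+I(U;O).
\end{aligned}
$$

## III. Results

### A. Two Limited Keys

An *instance* is a pair $(q,\mathbf R)$, where $q$ is a rational p.m.f. on finite alphabets with $|\mathcal X|=1$, and $\mathbf R$ is a triple of nonnegative integers.

**Theorem 2.** *There is an algorithm which, given a Turing machine, lists an infinite sequence of instances with the following properties.*

1. *If the machine halts, every listed instance has $\mathbf R\in\mathcal R(q)$.*
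2. *If it does not halt, then for every integer $G\ge0$ some listed instance has $\mathbf R+(G,G,G)\notin\mathcal R(q)$.*

By a *bounded description* of $\mathcal R$ we mean a criterion of the following form: $\mathbf R\in\mathcal R(q)$ if and only if some extension of $q^{\otimes k}$ by auxiliary variables satisfies a finite list of non-strict rational linear inequalities in the rates and joint entropies. The integer $k$, the auxiliary alphabet sizes and the list must be computable from $q$. Markov conditions are inequalities of this kind.

**Corollary 1.** *Fix an integer $G\ge 0$. The following hold even for $|\mathcal X|=1$.*

1. *No algorithm halts on all instances with $\mathbf R+(G,G,G)\notin\mathcal R(q)$ and on none with $\mathbf R\in\mathcal R(q)$. In particular, membership is undecidable.*
2. *No algorithm finds $R^*(q,R_1,R_2)$ to within $G$ bits for all rational $q$ and integer $R_1,R_2$.*
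3. *$\mathcal R$ has no bounded description.*

Thus every computable outer bound is loose by arbitrarily many bits on some targets.

### B. One Unlimited Key

**Theorem 3.** *Let $R,R_1\ge0$ and $D=|\mathcal X||\mathcal Y||\mathcal Z|$. Then $(R,R_1,R_2)\in\mathcal R(q)$ for some $R_2$ if and only if*
$$
\begin{aligned}
R&\ge I(V;Z|U)+I(U,V,Z;X),\\
2R&\ge I(V;Z|U)+I(U,V,Z;X)+I(U;O),\\
R+R_1&\ge I(U,V;O)
\end{aligned}
$$
*for some $p_{UV|XYZ}$ with $Y-(U,V)-(X,Z)$, $|\mathcal U|\le D+3$ and $|\mathcal V|\le D+2$.*

Theorem 2 and Corollary 1 are proved in Section V and Appendices A and B. Theorem 3 is proved in Appendix C.

## IV. Special Cases and an Example

### A. Special Cases

*1) Both keys unlimited.* Taking $V=Y$ in Theorem 3 achieves the message rate
$$\min_{p_{U|XYZ}}\max\Big\{\Phi,\ \tfrac12\big(\Phi+I(U;O)\big)\Big\},\qquad \Phi=I(Y;Z|U)+I(U,Y,Z;X).$$
This is the lower bound of [1, Theorem 2], which is therefore always tight. Equivalently, the two bounds on the minimum message rate in [1] meet at $V=Y$, $W=Z$.

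*2) $Y=Z$.* The whole region is
$$R\ge I(X;Y)+\tfrac12H(Y|X),\qquad R+\min\{R_1,R_2\}\ge H(Y).$$
Theorem 1 achieves it with $U=Y$ and constant $V,W$. The first inequality is necessary by [1, Theorem 5]. The second follows from Theorem 3 and its mirror image, because the Markov condition forces $H(Y|U,V)=0$. Without input, this is [2, Theorem 5].

### B. An Example: Two Incidences for the Price of One

Suppose $P_2$ holds $n$ independent uniform non-vertical lines over $\mathbb F_{2^d}$, and $P_3$ holds an independent uniform point on each line. Their mutual information is $nd$. Fix a permutation $\pi$ of $[n]$, and let position $i$ contain both the $i$th and the $\pi(i)$th line–point pair. There are now $2n$ incidences, at the same cost $nd$.

Label position $i$ by the slope of its first line and the intercept of its second. The labels are i.i.d. uniform, whatever $\pi$ is. So an i.i.d. output can conceal an arbitrary permutation of the positions. Our reduction forces a good code to conceal several permutations, and to make them satisfy prescribed local rules.

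## V. Proofs

### A. Subgroup Tests

A *test* consists of a finite nonempty generating set $\Sigma$, a radius $\rho\ge1$, and a family $\mathcal P$ of subsets of the ball $\mathcal K$ of radius $\rho$ in the free group on $\Sigma$. In an action of this group on a finite set, a point $i$ *passes* if
$$\{\omega\in\mathcal K:\omega i=i\}\in\mathcal P.$$
The test is *satisfiable* if, for every $\eta>0$, at least a fraction $1-\eta$ of the points pass in some finite action.

**Theorem 4** ([7, Section 7], with [8, Theorem 1.1]). *From a Turing machine one can compute a test that is satisfiable if and only if the machine halts.*

In [7], a test is a distribution on finitely many challenges, and the conclusion is that its sofic value is 1 exactly when the machine halts. To get the form above, let $\mathcal P$ require all challenges of positive probability.

### B. An Intermediate Problem

A *labelled relation* consists of finite sets $\mathcal V,\mathcal W$ of equal size, a nonempty set $\mathcal G\subseteq\mathcal V\times\mathcal W$, and maps
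$$\alpha:\mathcal V\to\{0,1\}^{2\kappa},\qquad \beta:\mathcal W\to\{0,1\}^{\kappa}.$$
A *solution* of length $n$ is a triple of finite random variables $(U,V,W)$ with $V\in\mathcal V^n$, $W\in\mathcal W^n$, and $(V_i,W_i)\in\mathcal G$ for all $i$. Its labels are $A=(\alpha(V_i))_i$ and $B=(\beta(W_i))_i$.

The solution has *slack* $\gamma$ if
$$H(B|U,V)\ge n(\kappa-\gamma),\tag{1}$$
$$I(V;W|U)\le H(A|U)-n(\kappa-\gamma).\tag{2}$$
It is *uniform* if $U$ is constant, $(A,B)$ is uniformly distributed, $V$ is a function of $A$, and $I(V;W)\le n(\kappa+1)$.

**Lemma 1.** *From a test and an integer $b\ge1$ one can compute a labelled relation $\mathcal G_b$ with the following properties.*

1. *If the test is satisfiable, every $\mathcal G_b$ has a uniform solution.*
2. *Otherwise, for every $\gamma$ and all sufficiently large $b$, $\mathcal G_b$ has no solution of slack $\gamma$, of any length.*

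The relation elaborates the example of Section IV-B. Two points determine a line, and two lines determine a point. Under (1) and (2), both resulting entropy inequalities are nearly tight. This forces the line–point pairs to be shared according to permutations. Higher-degree terms in the incidence equation then enforce composition of these permutations. The proof is in Appendix A.

**Lemma 2.** *From a labelled relation one can compute an infinite sequence of instances $(q_j,\mathbf R_j)$ with the following properties.*

1. *If the relation has a uniform solution, then $\mathbf R_j\in\mathcal R(q_j)$ for every $j$.*
2. *For every integer $G\ge0$ and all sufficiently large $j$: if $\mathbf R_j+(G,G,G)\in\mathcal R(q_j)$, then the relation has a solution of slack $2G+26$.*

Here the output of $P_2$ is a table with a row for each $v\in\mathcal V$, and similarly for $P_3$. The keys are too short to cover the tables, so each terminal must fill one row with private randomness. The support of the target permits this only if the two chosen rows form a pair in $\mathcal G$. The proof is in Appendix B.

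### C. Proofs of Theorem 2 and Corollary 1

Compute the test of Theorem 4. Apply Lemma 2 to each $\mathcal G_b$, and interleave the sequences. If the machine halts, part 1 of the two lemmas applies. If it does not, fix $G$ and choose $b$ so that $\mathcal G_b$ has no solution of slack $2G+26$. Then choose $j$ large. This proves Theorem 2.

Suppose an algorithm as in part 1 of the corollary existed. Running it in parallel on all listed instances would recognise exactly the non-halting machines, which is impossible.

Given an approximation as in part 2, halt when the estimate exceeds $R+G$. This contradicts part 1 with $2G+1$ in place of $G$.

Finally, suppose there is a bounded description. The largest violation of its inequalities is a computable continuous function of the auxiliary conditional p.m.f. Its minimum over a product of simplices is therefore computable. This minimum is positive exactly when $\mathbf R\notin\mathcal R(q)$, contradicting part 1 with $G=0$. ∎

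## References

[1] M. A. Managoli and V. M. Prabhakaran, "Broadcast channel synthesis from shared randomness," arXiv:2405.05211.

[2] G. R. Kurri, V. M. Prabhakaran, and A. D. Sarwate, "Coordination through shared randomness," *IEEE Trans. Inf. Theory*, 2021.

[3] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[4] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," arXiv:2205.11461.

[5] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[6] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," arXiv:1909.02479.

[7] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[8] L. Bowen, M. Chapman, and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

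[9] U. Feige and O. Verbitsky, "Error reduction by parallel repetition—a negative result," *Combinatorica*, 2002.

[10] An. A. Muchnik, "On common information," *Theoret. Comput. Sci.*, 1998.

[11] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.

[12] M. Blum, M. Luby, and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, 1993.

[13] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan, "Linearity testing in characteristic two," *IEEE Trans. Inf. Theory*, 1996.

[14] M. Bellare, O. Goldreich, and M. Sudan, "Free bits, PCPs, and nonapproximability—towards tight results," *SIAM J. Comput.*, 1998.

## Appendix A: Proof of Lemma 1

### A. The Relation

**Types.** Let $\mathcal K^+$ be the ball of radius $\rho+1$, ordered with the identity $1$ first. Put $k=|\mathcal K^+|$. A *type* is a colouring $\tau:\mathcal K^+\to[k^2]$ such that
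$$\{\omega\in\mathcal K:\tau(\omega)=\tau(1)\}\in\mathcal P.$$
We may assume that types exist. Indeed, adding $\{1,g\}$ to $\mathcal P$ for a generator $g$ changes nothing, since a point fixed by $g$ is fixed by $g^{-1}$. Given $\tau$, let $\hat\omega$ be the first word with the same colour as $\omega$.

**Families.** There are two *lower* families, numbered $1$ and $2$. There is one *upper* family for each
$$(g,\lambda)\in(\Sigma\cup\Sigma^{-1}\cup\{1\})\times[k^2],$$
and these are numbered $3,4,\dots$. Put $\mathcal K_f=\mathcal K^+$ for lower $f$ and $\mathcal K_f=\mathcal K$ for upper $f$. Define
$$\mu_f=(k+1)^fb^2,\qquad d_f=|\mathcal K_f|\,\mu_f,\qquad \kappa=\sum_fd_f.$$
Note that $d_f<\mu_{f+1}$.

**Cells.** A *cell* is a pair $(f,\omega)$ with $\omega\in\mathcal K_f$. It has *weight* $\mu_f$ and *size* $d_f$. It is a *base cell* if $\omega=1$. If $\tau(\omega)=\lambda$, the upper cell $((g,\lambda),\omega)$ has two *children*, $(1,\hat\omega)$ and $(2,\widehat{g\omega})$. No other cell has children.

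An element of $\mathcal V$ is a type together with a *line* $(a,e)\in\mathbb F_{2^{d_f}}^2$ in each cell. An element of $\mathcal W$ is a type together with a *point* $(c,t)\in\mathbb F_{2^{d_f}}^2$ in each cell. We call $c$ the *pointer*. A pair belongs to $\mathcal G_b$ if the types agree and every cell satisfies
$$t=e+ac+a^2c'+a^3c''.\tag{3}$$
Here $c',c''$ are the pointers of the children, padded with zero bits. They are $0$ if the cell has no children.

**Labels.** Divide the $2d_f$ bit positions of a line into blocks of length $2\mu_f$, indexed by $\mathcal K_f$. Divide the $d_f$ positions of a pointer into a block of length $b$ for each $\omega\ne1$, and one remaining block for $\omega=1$. The map $\alpha$ collects block $\omega$ of the line in each cell $(f,\omega)$. The map $\beta$ does the same for pointers.

### B. Satisfiable Tests

Take an action on $[n]$ with at most $n/(k\kappa)$ failing points. Each point shares a set of the form $\mathcal K^+i$ with fewer than $k^2$ others. So there is a colouring $\chi:[n]\to[k^2]$ that is injective on every such set. At a passing position $i$, use the type $\tau_i(\omega)=\chi(\omega i)$. At failing positions, use any fixed type.

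For every family $f$ and $j\in[n]$, draw a uniform line and a uniform pointer, all independently. Put those drawn for $(f,\omega i)$ in cell $(f,\omega)$ of position $i$. Compute the values $t$ from (3).

Each map $i\mapsto\omega i$ is a bijection. Hence $A$ is a rearrangement of the bits of all drawn lines, and $B$ of all drawn pointers. So $(A,B)$ is uniform, and $A$ determines $V$.

At a passing position we have $\hat\omega i=\omega i$. Thus two cells of family $f$ at passing positions carry the same value $t$ whenever they have the same $\omega i$. These values have at most $n\kappa$ bits of entropy in total. Each failing position adds at most $k\kappa$ bits. The pointers are independent of $V$, so $I(V;W)\le n(\kappa+1)$. This proves part 1.

### C. Entropy Estimates

Now take a solution of slack $\gamma$. We will construct an action on $[n]$ with $O(n/b)$ failing points, which proves part 2. Implied constants depend only on the test and $\gamma$. Write $x\lesssim y$ for $x\le y+O(nb)$, and $x\approx y$ if this holds in both directions.

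From now on a cell includes its position, so there are $N=O(n)$ cells. For a set $E$ of cells, let $V_E,W_E,c_E$ be its lines, points and pointers. Let $\mu(E)$ and $d(E)$ be its total weight and size. Call $E$ *closed* if it contains the children of its members. Let $c_s^+$ consist of the pointer of $s$ and those of its children.

*All information quantities and conditional laws below are also conditioned on $U$.* Adjoining a variable of entropy $O(n)$ to $U$ changes each entropy by $O(n)$ and the slack by $O(1)$. We first adjoin the types. We prove (5)–(9) for sets $E$ determined by $U$. They then apply to any random set, after adjoining that set to $U$.

We use the following fact repeatedly. Given variables $(\xi_s)$ and $Z$, call $s$ *predictable* if the realised values satisfy $p(\xi_s|Z)\ge2^{-b/2}$. Let $D$ be the set of predictable cells. At most $2^{b/2}$ values meet the threshold, so
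$$H(D,\xi_D|Z)\le N+\tfrac b2\,\mathbb E|D|\lesssim0.\tag{4}$$
A conditionally independent copy of $\xi$ given $Z$ agrees with $\xi$ in at most $N2^{-b/2}=O(n/b)$ cells outside $D$, on average. Describing an exceptional set of expected size $O(n/b)$, together with its contents, costs $O(nb)$ bits.

**Step 1: two points nearly determine a line.** Take $\xi_s=c_s^+$ and $Z=V$. Each pointer contributes at least $b$ bits to $B$. So (4) gives
$$H(B|V)\le n\kappa+N-\tfrac b2\mathbb E|D|.$$
By (1), $\mathbb E|D|=O(n/b)$.

Let $\tilde W$ be a conditionally independent copy of $W$ given $V$. On average, $\tilde c_s^+\ne c_s^+$ in all but $O(n/b)$ cells. In such a cell, subtracting the two instances of (3) gives a nonconstant equation of degree at most three in $a$. This leaves at most three possible lines. Thus $H(V_E|W_E,\tilde W_E)\lesssim0$ for closed $E$. For every function $Z$ of $(U,V)$, it follows that
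$$H(V_E|Z)\lesssim I(V;W_E,\tilde W_E|Z)\le2I(V;W_E|Z).\tag{5}$$

In particular, $H(A)\le H(V)\lesssim2I(V;W)$. Together with (2) and $H(A)\le2n\kappa$, this gives
$$I(V;W)\approx n\kappa,\qquad H(V)\approx H(A)\approx2n\kappa.\tag{6}$$
So $A$ has nearly full entropy and nearly determines $V$. For every $E$,
$$H(V_E)\gtrsim2\,\mathbb E\mu(E),\qquad H(V|V_{E^c})\lesssim2\,\mathbb E\mu(E).\tag{7}$$

**Step 2: two lines determine a point.** Let $E$ be closed, and let $D$ consist of the cells whose lines are predictable from $W_E$. Temporarily adjoin $D$ to $U$. By (4)–(6),
$$n\kappa\approx I(V_D;W)+I(V;W|V_D)\gtrsim H(V_D)+\tfrac12\big(2n\kappa-H(V_D)\big).$$
Thus $H(V_D)\lesssim0$, and (7) gives $\mathbb E|D|=O(n/b)$.

Return to the previous $U$, and let $\tilde V$ be a conditionally independent copy of $V$ given $W_E$. On average the two lines differ in all but $O(n/b)$ cells of $E$. Both satisfy (3) with the same $t,c,c',c''$, so distinct lines have distinct coefficients $a$. We can therefore solve for the points, first in lower cells and then in upper cells. Hence
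$$H(W_E|V)\lesssim I(W_E;\tilde V|V)=I(V;W_E)-I(V;\tilde V).$$

When $E$ is the set of all cells, (1) and (6) now give $I(V;\tilde V)\lesssim0$. Using this particular copy, we get for every $E$
$$I(V;W_E)\le I(V;\tilde V)+H(W_E|\tilde V)\lesssim H(W_E|V).$$
For closed $E$, the pair $(V,c_E)$ determines $W_E$. Combining these bounds with (5) and (7),
$$H(c_E|V)\approx I(V;W_E)\gtrsim\mathbb E\mu(E)\qquad(E\text{ closed}).\tag{8}$$

**Step 3: revealed points determine many pointers.** For closed $E$, let $J$ consist of the cells for which $c_s^+$ is predictable from $(V,W_E)$. Then $J\supseteq E$. Also $J$ is closed, because children have no children. We claim that
$$H(J,c_J|V)\lesssim H(c_E|V)\lesssim\mathbb E\mu(J).\tag{9}$$

The first bound follows from (4). For the second, let $\tilde W$ be a conditionally independent copy of $W$ given $(V,W_E)$. As in Step 1, $H(J,V_{J^c}|W,\tilde W)\lesssim0$. Adjoin $J$, and apply (5) to the set of all cells with $Z=V_{J^c}$. With (7), this gives
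$$H(V|W,\tilde W)\lesssim H(V|W,J,V_{J^c})\lesssim\tfrac12H(V|J,V_{J^c})\lesssim\mathbb E\mu(J).$$
Therefore
$$I(V;W|W_E)=I(V;\tilde W|W_E)\ge I(V;\tilde W|W)\gtrsim n\kappa-\mathbb E\mu(J).$$
Subtracting from (6) and using (8) proves (9).

**Step 4: a single outcome.** For each fixed set $E$, let $r(E)=-\log p(c_E|U,V)$, evaluated at the realised outcome. This function is monotone, and $r(\emptyset)=0$. We claim that some outcome satisfies all of the following, simultaneously for all sets.

- **(a)** $r(E\cup F)+r(E\cap F)\lesssim r(E)+r(F)$.
- **(b)** $r(E)\lesssim d(E)$. Moreover, $r(E)\approx d(E)$ if $E$ consists of base cells.
- **(c)** $r(E)\gtrsim\mu(E)$ if $E$ is closed.
- **(d)** Every closed $E$ has a closed superset $\overline E$ with $r(\overline E)\approx r(E)\approx\mu(\overline E)$.

It suffices to show that the largest violation of each property has expectation $O(nb)$.

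For fixed sets, direct summation shows that $2^{r(E\cup F)+r(E\cap F)-r(E)-r(F)}$ and $2^{r(E)-d(E)}$ have mean at most 1. There are at most $4^N$ choices of sets. Jensen's inequality then handles (a) and the upper bound in (b).

For a set $E$ that depends on the outcome,
$$H(c_E|V,E)\le\mathbb E\,r(E)\le H(c_E|V,E)+N.$$
The first inequality says that cross-entropy is at least entropy. The second holds because the probability of a value of $c_E$ is at least its joint probability with the choice of $E$.

Now choose $E$ to maximise the violation in question. The lower bound in (b) follows from (1), since $B$ contains all but $O(b)$ bits of each base pointer. Property (c) follows from (8).

For (d), define the violation at $E$ as the minimum of $r(J)-r(E)+|r(J)-\mu(J)|$ over closed $J\supseteq E$. Use the $J$ of Step 3. By (9), both $r(J)-r(E)$ and $r(J)-\mu(J)$ have expectation at most $O(nb)$. The first is nonnegative, and the negative part of the second is bounded by the largest violation of (c). This proves the claim.

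### D. Recovering the Action

Fix such an outcome. The rest of the proof is combinatorial. For sets, write $E\approx F$ if $|E\triangle F|=O(n/b)$. This is equivalent to $\mu(E\triangle F)\lesssim0$. By (a) and (b), it implies $r(E)\approx r(F)$.

By (a) and (d), $r(\overline E\cup F)\approx r(E\cup F)$ for closed $E$ and any $F$. For closed $E,F$ we also have
$$\mu(\overline E\cap\overline F)\lesssim r(E)+r(F)-r(E\cup F),\tag{10}$$
$$E\subseteq F\ \Longrightarrow\ \overline E\setminus\overline F\approx\emptyset.\tag{11}$$
For (10), apply (c) and (a) to the closed set $\overline E\cap\overline F$. For (11), note that $\mu(\overline E\cup\overline F)\lesssim r(\overline E\cup\overline F)\approx\mu(\overline F)$.

**Step 5: each cell follows one base cell.** Let $\mathcal L$ be the set of lower cells. We run the next argument twice:

- first with $P=\emptyset$ and $\mathcal B$ the set of lower base cells;
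- then with $P=\mathcal L$ and $\mathcal B$ the set of upper base cells.

The argument requires
$$r(P\cup S)\approx\mu(P)+d(S)\qquad\text{for all }S\subseteq\mathcal B.\tag{12}$$
In the first run this is (b). For the second run it is verified below.

Put $J(S)=\overline{P\cup S}\setminus P$, so that $\mu(J(S))\approx d(S)$. Let $S,S'$ be disjoint. Then (10) gives $J(S)\cap J(S')\approx\emptyset$. By (11) and a comparison of weights, $J(S\cup S')\approx J(S)\cup J(S')$. Splitting arbitrary sets into their intersection and differences now yields
$$J(S\triangle S')\approx J(S)\triangle J(S')\qquad\text{for all }S,S'\subseteq\mathcal B.\tag{13}$$

We use the linearity test in the form proved in [13]: a function $\mathbb F_2^l\to\mathbb F_2$ that violates additivity on a fraction $\epsilon$ of pairs differs from a linear function on at most a fraction $\epsilon$ of inputs. Apply it to $S\mapsto\mathbf 1[s\in J(S)]$ for each cell $s\notin P$. We obtain sets $\Pi_s\subseteq\mathcal B$ such that
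$$J^*(S)=\{s:|S\cap\Pi_s|\text{ is odd}\}$$
differs from $J(S)$ in $O(n/b)$ cells, on average over uniform $S$. Fixing $S$ and averaging (13) over uniform $S'$ shows that $J(S)\approx J^*(S)$ for *every* $S$.

Let $S,S'$ be two classes of a uniformly random partition of $\mathcal B$ into three classes. If $|\Pi_s|=l\ge2$, then $s\in J^*(S)\cap J^*(S')$ with probability
$$\tfrac14\big(1-2\cdot3^{-l}+(-3)^{-l}\big)\ge\tfrac29.$$
So only $O(n/b)$ cells have $|\Pi_s|\ge2$. Define a partial map $\sigma$ by $\sigma(s)=x$ when $\Pi_s=\{x\}$. Then
$$J(S)\approx\sigma^{-1}(S)\qquad\text{for all }S\subseteq\mathcal B.\tag{14}$$
Removing $O(n/b)$ cells from the domain of $\sigma$ preserves (14).

Apply $\mu(\sigma^{-1}(S))\approx d(S)$ to the base cells whose fibres are too heavy, and then to those whose fibres are too light. This gives
$$\sum_{x\in\mathcal B}\big|\mu(\sigma^{-1}(x))-d(x)\big|\lesssim0.$$
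Each summand is a multiple of $b^2$. So only $O(n/b)$ fibres have the wrong weight, and together they contain $O(n/b)$ cells. Remove these cells from the domain.

Since $d_f<\mu_{f+1}$, a remaining fibre over family $f$ contains no cell of a later family. The base cells of family $f$ have total size $nd_f$, which equals the total weight of that family. By induction over the families of $\mathcal B$, the fibres over $f$ contain all but $O(n/b)$ cells of family $f$, and only $O(n/b)$ other cells. Remove the latter. Now $\sigma$ preserves families, and each fibre has at most $k$ elements.

Moreover, $\sigma(x)=x$ for all but $O(n/b)$ cells $x\in\mathcal B$. Indeed, $S\subseteq J(S)$, whereas an exceptional $x$ lies in $S\setminus\sigma^{-1}(S)$ with probability at least $1/4$ for uniform $S$.

The first run shows that $\overline{\mathcal B_0}\approx\mathcal L$, where $\mathcal B_0$ is the set of lower base cells. For a set $S$ of upper base cells, it follows that
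$$r(\mathcal L\cup S)\approx r(\mathcal B_0\cup S)\approx\mu(\mathcal L)+d(S).$$
This is (12) for the second run. The two runs together define $\sigma$ on all but $O(n/b)$ cells.

**Step 6: $\sigma$ respects children.** Let $S$ be a set of lower base cells. Let $T$ consist of the upper base cells all of whose children lie in $\sigma^{-1}(S)$. The set $E=\sigma^{-1}(S)\cup T$ is closed, and
$$\mu(\overline E)\approx r(E)\approx r(S\cup T)\approx d(S)+d(T).$$

By (10) with $F=\mathcal L$, and by (12), we have $\mu(\overline E\cap\mathcal L)\lesssim d(S)$. Thus $\overline E\cap\mathcal L\approx\sigma^{-1}(S)$, and $\mu(\overline E\setminus\mathcal L)\approx d(T)$. By (11) with $F=\mathcal L\cup T$, (14), and a comparison of weights, $\overline E\setminus\mathcal L\approx\sigma^{-1}(T)$. Since $\overline E$ is closed, all but $O(n/b)$ cells of $\sigma^{-1}(T)$ have all their children in $\sigma^{-1}(S)$.

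Call an upper cell $s$ *consistent* if $\sigma$ is defined on $s$, on its children and on the children of $\sigma(s)$, and
$$\sigma(\text{children of }s)\subseteq\sigma(\text{children of }\sigma(s)).$$
The requirement that $\sigma$ be defined fails for only $O(n/b)$ cells. Suppose it holds but the inclusion fails. Then, for uniform $S$, with probability at least $1/8$ we have $\sigma(s)\in T$ while some child of $s$ lies outside $\sigma^{-1}(S)$. Hence all but $O(n/b)$ upper cells are consistent.

**Step 7: the permutations.** Call a position *good* if $\sigma$ is defined on all its cells, $\sigma$ fixes its base cells, and its upper cells are consistent. Call it *very good* if, in addition, $\sigma$ sends its cells to good positions. All but $O(n/b)$ positions are very good.

For good $i$, let $p_i(\omega)$ and $p_i'(\omega)$ be the positions to which $\sigma$ sends its cells $(1,\hat\omega)$ and $(2,\hat\omega)$. Thus $p_i(1)=p'_i(1)=i$.

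Let $i$ be very good, $\omega\in\mathcal K$, and $g\in\Sigma\cup\Sigma^{-1}\cup\{1\}$. The cell $((g,\tau_i(\omega)),\omega)$ at $i$ has children. It is sent to a base cell at some good position $j$. By consistency that base cell also has children, and
$$\tau_j(1)=\tau_i(\omega),\qquad p_i(\omega)=j,\qquad p_i'(g\omega)=p_j'(g).$$
Taking $g=1$ gives $p'_i(\omega)=p_i(\omega)$. With $F_g(j)=p'_j(g)$, we conclude that
$$p_i(g\omega)=F_g(p_i(\omega))\qquad(\omega,g\omega\in\mathcal K),\tag{15}$$
$$p_i(\omega)=i\iff\tau_i(\omega)=\tau_i(1)\qquad(\omega\in\mathcal K).\tag{16}$$
For the reverse implication in (16), note that $\hat\omega=1$ in that case.

By (15), $F_{g^{-1}}(F_g(i))=i$ for very good $i$. For each $g\in\Sigma$, the restriction of $F_g$ to very good positions therefore extends to a permutation of $[n]$. Its inverse agrees with $F_{g^{-1}}$ at all but $O(n/b)$ positions.

These permutations define an action of the free group. By (15) and induction on word length, all but $O(n/b)$ positions $i$ satisfy $\omega i=p_i(\omega)$ for every $\omega\in\mathcal K$. By (16) and the definition of a type, each very good position with this property passes. ∎

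## Appendix B: Proof of Lemma 2

### A. The Target Distribution

Let $L=|\mathcal V|=|\mathcal W|$. For a positive integer $j$, put
$$p=2^j,\qquad T=2^{j^2},\qquad m=2^{j^3},\qquad \epsilon=(2L+4)/p,$$
$$\mathcal Y=\{0,1\}^{2\kappa}\times\mathbb F_m^5\times\mathbb F_m^{\mathcal V},\qquad \mathcal Z=\{0,1\}^{\kappa}\times\mathbb F_m^{L+7}\times\mathbb F_m^{\mathcal W}.$$
Write $y=(y_*,y_0,(y_v)_v)$ and $z=(z_*,z_0,(z_w)_w)$. We list only those $j$ for which
$$m\ge2^{2\kappa+2},\qquad \epsilon\log(|\mathcal Y||\mathcal Z|)\le\tfrac14.$$
All large $j$ qualify. These conditions imply $\epsilon\le1/8$ and $m\ge p^2$.

**Hash functions.** Each output carries the seed of a hash function that is applied to the other output.

Encode the elements $y\in\mathcal Y$ and the tagged rows $(v,y_v)$, $v\in\{0\}\cup\mathcal V$, as distinct vectors of $\mathbb F_m^{L+6}$. The seed $z_0$ specifies an affine function $\varphi:\mathbb F_m^{L+6}\to\mathbb F_m$.

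Encode the elements $z\in\mathcal Z$ and their tagged rows as distinct polynomials $f$ over $\mathbb F_{m^2}$ of degree at most $L+3$. The seed $y_0=(s_1,s_2,s_3)\in\mathbb F_{m^2}^2\times\mathbb F_m$ specifies
$$\psi(f)=\operatorname{Tr}_{\mathbb F_{m^2}/\mathbb F_m}\big(s_1f(s_2)\big)+s_3.$$

For uniform seeds, every hash value is uniform. The values of $\varphi$ are pairwise independent. Two values of $\psi$ are independent given $s_2$, except for at most $L+3$ choices of $s_2$. Fix $t$ distinct arguments and a subset of $\mathbb F_m$ of density $\theta\ge1/m$. Chebyshev's inequality gives
$$\Pr[\text{no argument hashes into the subset}]\le\frac1{t\theta}+\frac{L+3}{m}.\tag{17}$$
For $\varphi$, the last term can be omitted.

**Allowed pairs.** Fix a subset of $\mathbb F_m$ of density $1/p$. A row is *marked* if the tagged row hashes into this subset. Call $(y,z)$ *allowed* if all of the following hold.

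- $\varphi(y)\ne0$ and $\psi(z)\ne0$.
- Row $0$ is unmarked in both $y$ and $z$.
- Whenever row $v$ of $y$ and row $w$ of $z$ are both marked, we have $(v,w)\in\mathcal G$, $\alpha(v)=y_*$ and $\beta(w)=z_*$.

Let $(Y_*,Z_*)$ be uniform. Given its value, let $(Y,Z)$ be uniform on the allowed pairs with that value. Call this law $Q$.

For each $(y_*,z_*)$, a union bound shows that at least a fraction $1-\epsilon$ of the pairs are allowed. Hence $Q$ is at most twice the uniform p.m.f. It follows that **every collection of components of $(Y,Z)$ has entropy within one bit of its maximum.**

The target $q_j$ requires $P_2$ to output $(Y,K)$ and $P_3$ to output $(Z,K)$, where $K$ is an independent uniform string of $\kappa$ bits. Put
$$C_Y=\log(|\mathcal Y|/m),\qquad C_Z=\log(|\mathcal Z|/m),\qquad \mathbf R_j=(\kappa+10,\ C_Y,\ C_Z+\kappa).$$

### B. Achievability

**One position.** Fix $(v,w)\in\mathcal G$. A *frame* is a pair $(y,z)$ with $y_*=\alpha(v)$ and $z_*=\beta(w)$, in which rows $y_v$ and $z_w$ are erased. It determines both hash functions. Let $\zeta$ count the zeros of $\varphi$ among the $m$ completions of $y$. Define $\zeta'$ likewise for $z$. For a uniform frame, both counts have mean 1.

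Call a frame *clean* if none of its rows is marked and $\zeta,\zeta'\le m/p$. A uniform frame is clean with probability at least
$$1-2L/p-2p/m\ge1-(2L+2)/p.$$

Choose a uniform clean frame. Let $\Xi$ be a uniform set of $m/2$ completions of $y$ with nonzero hash. Choose $\Xi'$ independently in the same way for $z$. Finally, draw $Y\in\Xi$ and $Z\in\Xi'$ independently and uniformly.

The resulting law $P_{vw}$ is supported on allowed pairs. Its density with respect to the uniform law given $(y_*,z_*)$ is at most
$$\big(1-(2L+2)/p\big)^{-1}(1-1/p)^{-2}\le(1-\epsilon)^{-1}.$$
So there is a p.m.f. $P'_{vw}$ with
$$Q\big(\cdot\,|\,\alpha(v),\beta(w)\big)=(1-\epsilon)P_{vw}+\epsilon P'_{vw}.\tag{18}$$

Compare the law of $(\Xi,\Xi')$ with the one obtained from an unrestricted uniform frame and unrestricted sets of $m/2$ completions. The latter is a product $\nu_v\otimes\nu'_w$. For $\zeta\le m/4$ we have $\binom m{m/2}/\binom{m-\zeta}{m/2}\le3^\zeta$, so the likelihood ratio is at most $3^{\zeta+\zeta'}/(1-\epsilon)$. Therefore
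$$D\big(P_{\Xi\Xi'}\,\|\,\nu_v\otimes\nu'_w\big)\le\log\frac1{1-\epsilon}+\frac{2\log3}{1-\epsilon}<4.\tag{19}$$

**A block.** Let $(V,W)$ be a uniform solution of length $k$. Given $(V,W)$, treat the positions independently as follows.

- With probability $1-\epsilon$, run the above procedure for $(V_i,W_i)$ and set $S_i=\emptyset$.
- Otherwise, draw $(Y_i,Z_i)$ from $P'_{V_iW_i}$, and set $S_i=(Y_i,Z_i)$ and $\Xi_i=\Xi_i'=\emptyset$.

By (18), the law of $(Y^k,Z^k)$ given $(V,W)$ is $\prod_iQ(\cdot|A_i,B_i)$. So its unconditional law is $Q^{\otimes k}$. Let $S=S^k$, $\hat V=(V,\Xi^k)$ and $\hat W=(W,\Xi'^k)$. The auxiliaries $(S,K^k),\hat V,\hat W$ have the factorisation required by Theorem 1 for $q_j^{\otimes k}$.

Our choice of $j$ gives $H(S)\le k$. By (19),
$$I(\hat V;\hat W|S)\le I(V;W|S)+4k\le k(\kappa+6).$$
The first of these inequalities, with the chain rule and data processing, also gives
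$$I(\Xi^k;Z^k|S,V)\le4k,\qquad I(\Xi'^k;Y^k|S,W)\le4k.$$
Since $A$ and $V$ determine each other,
$$I(V;Z^k)=I(A;Z^k)\le k,$$
$$I(W;Y^k)=I(W;A)+I(B;Y^k|A)\le k(\kappa+2).$$
Hence $I(S,\hat V;Z^k)\le6k$ and $I(S,\hat W;Y^k)\le k(\kappa+7)$.

Next, $H(Y^k|S,\hat V)=k(1-\epsilon)(\log m-1)$, so $I(S,\hat V;Y^k)\le k(C_Y+2)$. Likewise $I(S,\hat W;Z^k)\le k(C_Z+2)$. The outputs are conditionally independent given $(S,\hat V)$, and also given $(S,\hat W)$. Consequently,
$$
\begin{aligned}
I(S;Y^k,Z^k)&\le k,\\
I(S,\hat V;Y^k,Z^k)&\le k(C_Y+8),\\
I(S,\hat W;Y^k,Z^k)&\le k(C_Z+\kappa+9),\\
I(S,\hat V,\hat W;Y^k,Z^k)&\le k(C_Y+C_Z+4).
\end{aligned}
$$
Including $K^k$ on both sides adds $k\kappa$ to each of these four quantities. Substitution shows that $k\mathbf R_j$ satisfies all six inequalities of Theorem 1. Blocklengths not divisible by $k$ are handled by discarding outputs. Thus $\mathbf R_j\in\mathcal R(q_j)$.

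### C. Converse

Put $G'=G+11$. By hypothesis,
$$(R,R_1,R_2)=(\kappa+G',\ C_Y+G',\ C_Z+\kappa+G')$$
is achievable. Take codes with total variation error at most $\delta_n$, where $0<\delta_n\to0$.

Let $\Gamma=(M,\Theta_1)$ and $\Gamma'=(M,\Theta_2)$. Denote the two outputs by $(Y^n,K^n)$ and $(Z^n,K'^n)$. Put $A=(Y_{i,*})_i$, $B=(Z_{i,*})_i$ and $Z_0^n=(Z_{i,0})_i$. Entropies of output sequences are within $o(n)$ of their target values.

Independence of the keys gives
$$I(\Theta_1;\Theta_2|M)\le H(M)\le nR,\qquad I(\Gamma;\Gamma')\le2nR.\tag{20}$$
Also $H(K^n|\Gamma)\le H(K^n|K'^n)=o(n)$, because $K^n-\Gamma-K'^n$ is a Markov chain.

**Step 1: likely outputs.** Let
$$\mathcal S_i=\{y:\Pr[Y_i=y\,|\,\Gamma]\ge\delta_n^{1/3}\},$$
and define $\mathcal S_i'$ similarly from $Z_i$ and $\Gamma'$. If $\mathcal S_i\times\mathcal S'_i$ contains a pair that is not allowed, the terminals output that pair with conditional probability at least $\delta_n^{2/3}$. This situation therefore has probability $O(\delta_n^{1/3})$. So, with probability $1-o(1)$ uniformly in $i$,
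$$Y_i\in\mathcal S_i,\qquad Z_i\in\mathcal S'_i,\qquad\text{and all pairs in }\mathcal S_i\times\mathcal S_i'\text{ are allowed}.\tag{21}$$

**Step 2: $P_2$ knows little about $B$.** By (17) for $\varphi$, at most $m^{L+8}$ pairs $(y,z_0)$ have $y\in\mathcal S_i$ and $\varphi$ nonzero throughout $\mathcal S_i$. Thus
$$H(Y_i,Z_{i,0}|\Gamma)\le(L+8)\log m+o(1).$$
On the other hand,
$$H(K^n,Y^n,Z_0^n,B)\ge n\big(2\kappa+\log|\mathcal Y|+(L+7)\log m-1\big)-o(n).$$
Expanding $n(R+R_1)\ge I(\Gamma;K^n,Y^n,Z_0^n,B)$ now gives
$$H(B|\Gamma,K^n,Y^n)\ge n(\kappa-2G'-1)-o(n).\tag{22}$$

**Step 3: the terminals share little information.** Let $U=(M,K^n)$. By (20), data processing and the chain rule,
$$nR\ge H(K^n|M)+I(\Theta_1,Y^n;\Theta_2,Z^n|U)-o(n).$$
Also
$$nR\ge I(M;K^n,A)\ge3n\kappa-H(K^n|M)-H(A|U)-o(n).$$
Adding the two bounds,
$$I(\Theta_1,Y^n;\Theta_2,Z^n|U)\le H(A|U)-n(\kappa-2G')+o(n).\tag{23}$$

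**Step 4: each terminal leaves a row open.** In this step, probabilities are averaged over $i$. We write $\eta$ for any quantity that vanishes when first $n\to\infty$ and then $j\to\infty$. Note that $L$, $\kappa$ and $R$ do not depend on $j$.

Call row $v\in\mathcal V$ *open* at $i$ if $y_v$ takes at least $T$ values on
$$\{y\in\mathcal S_i:y_*=Y_{i,*},\ y_0=Y_{i,0}\}.$$
With hashes computed from the actual seed $Z_{i,0}$, let $\mathcal E_i$ be the event that at least one of the following occurs.

- $|\mathcal S_i|\ge mT$, but $\varphi$ has no zero on $\mathcal S_i$.
- Row $0$ takes at least $T$ values on $\mathcal S_i$, none of them marked.
- Some open row takes no marked value on the displayed set.

Fix $(\Gamma,Y^n)$. By (17), for large $j$ at most a fraction $T^{-1/2}$ of the values of $Z_i$ cause $\mathcal E_i$. Hence
$$\tfrac1n\sum_iH(Z_i|\Gamma,Y^n)\le\log|\mathcal Z|+1-\tfrac12\Pr[\mathcal E_i]\log T.$$
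By (20), the left side is at least $\log|\mathcal Z|-1-2R-o(1)$. So $\Pr[\mathcal E_i]\le\eta$.

Suppose (21) holds and $\mathcal E_i$ does not. Then $|\mathcal S_i|<mT$, and row $0$ takes fewer than $T$ values on $\mathcal S_i$. If moreover no row is open, $Y_i$ lies in a set of size at most $2^{2\kappa}T^{L+1}$ determined by $\Gamma$. Let $\pi$ be the probability of this last case. Since $\log T/\log m\to0$ and $\log|\mathcal Y|/\log m$ is bounded,
$$\tfrac1n\sum_iH(Y_i|\Gamma)\le(1-\pi+\eta)\log m.$$
But $n(R+R_1)\ge I(\Gamma;Y^n)$ shows that the left side is at least $\log m-\kappa-2G'-1-o(1)$. Therefore $\pi\le\eta$.

The same argument applies to $P_3$, with $2\kappa$ in place of $\kappa$ in the last bound. So, with probability $1-\eta$, (21) holds, each terminal has an open row, and every open row takes a marked value.

**Step 5: the solution.** Let $V_i$ be the first open row of $P_2$, or a fixed row if none is open. It is a function of $(\Gamma,Y_i)$. Define $W_i$ likewise for $P_3$.

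On the event just described, choose $y\in\mathcal S_i$ with the actual label and seed and with row $V_i$ marked. Choose $z\in\mathcal S_i'$ in the same way. The pair $(y,z)$ carries both actual seeds, so both marks are present in it. The pair is allowed by (21), and hence
$$(V_i,W_i)\in\mathcal G,\qquad\alpha(V_i)=A_i,\qquad\beta(W_i)=B_i.$$

Adjoin to $U$ the set of positions where this conclusion fails. At those positions, replace $(V_i,W_i)$ by a fixed element of $\mathcal G$. The result is a solution. The adjoined set has entropy at most $n$, and the replaced labels account for at most $2\kappa\eta n$ bits on either side.

Consequently, (22) gives (1) and (23) gives (2), each with slack $2G'+2+2\kappa\eta+o(1)$. For large $j$, and then large $n$, this is at most $2G'+4=2G+26$. ∎

## Appendix C: Proof of Theorem 3

For achievability, take $W=Z$ in Theorem 1 and let $R_2$ be large.

For the converse, take a sequence of codes with vanishing error. We start, as in [1], from
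$$nR\ge I(\Theta_1;\Theta_2|M)+I(M,\Theta_1,\Theta_2;X^n).$$
This holds because $\Theta_1,\Theta_2,X^n$ are independent, so the right side is at most $I(M;\Theta_1,X^n|\Theta_2)$. By data processing and the independence of the $X_i$,
$$nR\ge\sum_i\Big[I(\Theta_1;Z_i|M,Z^{i-1})+I(M,\Theta_1,Z^{i};X_i)\Big].$$

Let $T$ be uniform on $[n]$ and independent of everything else. Put $U=(M,Z^{T-1},T)$, $V=\Theta_1$ and $(X,Y,Z)=(X_T,Y_T,Z_T)$. Then $Y-(U,V)-(X,Z)$ is a Markov chain, and
$$R\ge I(V;Z|U)+I(U,V,Z;X)=H(X)+H(Z|U)-H(X,Z|U,V).$$

Continuity of entropy gives $H(O^n)=nH(O_T)-o(n)$. Hence
$$nR\ge I(M;O^n)\ge H(O^n)-\sum_iH(O_i|M,Z^{i-1})=nI(U;O_T)-o(n).$$
Replacing $M$ by $(M,\Theta_1)$ gives $R+R_1\ge I(U,V;O_T)-o(1)$. Adding the two bounds on $R$ gives the bound on $2R$.

It remains to bound the alphabets. For each $u$, Carathéodory's theorem lets us retain $D+2$ values of $V$ while preserving $p_{XYZ|u}$, $H(X,Z|V,U=u)$ and $H(O|V,U=u)$. We relabel these values by $[D+2]$. We may then retain $D+3$ values of $U$ while preserving $p_{XYZ}$ and the three quantities
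$$H(Z|U)-H(X,Z|U,V),\qquad H(O|U),\qquad H(O|U,V).$$
Both reductions only reweight the laws $p_{XYZ|uv}$, so the Markov condition is preserved.

The p.m.f.s now lie in a fixed compact set. A limit point as $n\to\infty$ has marginal $q$ and satisfies the three inequalities. The same compactness shows that the stated region is closed, so the conclusion extends from achievable triples to all of $\mathcal R(q)$. ∎
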